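# On false locking and the worst-case convergence time of spin filters with unknown initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Amini and Mason proved that an arbitrarily initialized spin-½ filter converges to the actual one if the feedback does not vanish at the two eigenstates. In this paper, we determine how slow this convergence can be. Let the detection efficiency be $\eta\in[\frac12,1]$. Consider the feedback laws whose modulus at the eigenstates is at least $\varepsilon$, and whose size and Lipschitz constant obey a fixed, large enough bound. For small $\varepsilon$, the worst-case time for the mean fidelity to reach $\frac12$ is of order $\min\{\varepsilon^{-2},\log\frac1{\varepsilon^2(1-\eta)}\}$. At $\eta=1$, an affine feedback gives the lower bound $\varepsilon^{-2}$ for every spin $J$. The underlying mechanism is false locking, in which the estimate converges exponentially to a wrong eigenstate. For $\eta=1$, we find all pairs of eigenstates on which a $\mathcal C^2$ feedback can lock from a set of pure initial estimates of positive measure. For $\eta=1$ and a nonzero free Hamiltonian, we also show that Hölder feedback can lock on any pair of distinct eigenstates.

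*Keywords:* Quantum filtering; Filter stability; Spin systems; Feedback; Lower bounds.

## 1. Introduction

The state of a continuously observed quantum system is computed from the measurement record by a stochastic master equation (Belavkin, 1992). If the initial state is unknown, this equation is started from a guess, and the control is computed from the resulting estimate. One then needs to know whether the guess is forgotten, and how long this takes.

Without feedback, the fidelity between the actual state and the estimate is a sub-martingale (Amini et al., 2014). Convergence has been obtained under observability or non-demolition conditions (van Handel, 2009; Benoist and Pellegrini, 2014). Bompais et al. (2026) prove exponential convergence for purifying measurements in discrete time. These convergence results assume absolute continuity, typically that the support of the guess contains that of the actual initial state. See Liang et al. (2026) for a recent review.

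With feedback, Liang, Amini and Mason (2019, Proposition 3.4) dispense with this assumption for spin-½ systems. For any $\mathcal C^1$ feedback, they show that either the fidelity tends to one or the estimate converges to an eigenstate. If the feedback vanishes at neither eigenstate, the fidelity always tends to one. No rate is given. The same authors later treated feedback laws vanishing at a target eigenstate $\bar\rho$ (Liang et al., 2020, 2021). They prove that the spurious equilibria of the coupled system are unstable, assuming either $|u(\hat\rho)|\le C(1-\mathrm{Tr}(\hat\rho\bar\rho))^\alpha$ with $\alpha>\frac12$ (for extremal targets) or $u=0$ near $\bar\rho$. Both assumptions exclude a linear term in the coherences.

In this paper, we show that such a term can hold the estimate at a wrong eigenstate, and that this sets the limit of the above results. Let $\eta$ be the detection efficiency and $\omega$ the free precession frequency.

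- For $\eta=1$ and every spin $J$, there is an affine feedback, equal to a small $\varepsilon$ at all eigenstates, whose worst-case rate of convergence in mean is $O(\varepsilon^2)$ (Theorem 4.2).
- For spin ½, no feedback with bounded size and Lipschitz constant, and with modulus at least $\varepsilon$ at the eigenstates, is slower in order of magnitude. For $\eta<1$ the rate is at least $\eta M/2$, where $M$ is the measurement strength (Proposition 3.3). We obtain the order of the worst-case time uniformly in $\eta\in[\frac12,1]$ (Theorem 4.3).
- For $\eta=1$, a $\mathcal C^2$ feedback can make a positive-measure set of pure estimates converge exponentially to a wrong eigenstate in exactly one situation: $\omega\ne0$, the actual limit is an extremal level, and the estimated limit is its neighbour (Theorem 4.7). For spin ½ we give the exact condition on the gains, which shows that $\alpha>\frac12$ cannot be relaxed to $\alpha=\frac12$ (Corollary 4.8).
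- For $\eta=1$ and $\omega\neq0$, Hölder feedback can produce any pair of distinct limits, including opposite poles (Theorem 4.10).

## 2. Model description

Let $N=2J+1$ and let $\mathcal S_N$ be the set of density matrices on $\mathbb C^N$. The actual state $\rho_t$ and the estimate $\hat\rho_t$ both solve

$$d\varrho_t=\mathcal A_{u_t}(\varrho_t)\,dt+G(\varrho_t)\big(dY_t-2\sqrt{\eta M}\,\mathrm{Tr}(J_z\varrho_t)\,dt\big),\tag{1}$$

where

- the record satisfies $dY_t=dW_t+2\sqrt{\eta M}\,\mathrm{Tr}(J_z\rho_t)dt$, with $W$ a standard Wiener process, and the control is $u_t=u(\hat\rho_t)$;
- $\mathcal A_u(\varrho)=-i[\omega J_z+uJ_y,\varrho]-\frac M2[J_z,[J_z,\varrho]]$ and $G(\varrho)=\sqrt{\eta M}\,(J_z\varrho+\varrho J_z-2\mathrm{Tr}(J_z\varrho)\varrho)$, with $M>0$, $\omega\in\mathbb R$ and $\eta\in(0,1]$;
- $J_ze_k=(J-k)e_k$ for $0\le k\le 2J$, and $\Pi_k:=e_ke_k^*$ are the eigenstates;
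- $\Gamma:=-iJ_y$ acts by $(\Gamma\psi)_k=c_k\psi_{k-1}-c_{k+1}\psi_{k+1}$, with $c_k=\frac12\sqrt{k(2J+1-k)}$.

This is the spin-$J$ model of Liang et al. (2019). For $u\in\mathcal C^1$ it has a unique solution, which is a Markov process (see Mirrahimi and van Handel, 2007; Liang et al., 2021). We write $F_t$ for the fidelity of $\rho_t$ and $\hat\rho_t$, and $\mathscr LV$ for the Itô drift of $V$. The letters $c,C$ denote positive constants, independent of $\varepsilon$, $\eta$ and $t$, which may change from line to line.

We use the linear form of (1) (Barchielli and Gregoratti, 2009). Let $\sigma_t$ and $\hat\sigma_t$ solve

$$d\sigma_t=\mathcal A_{u_t}(\sigma_t)\,dt+\sqrt{\eta M}\,(J_z\sigma_t+\sigma_tJ_z)\,dY_t\tag{2}$$

from $\rho_0$ and $\hat\rho_0$, and let $p_t,\hat p_t$ be their traces. Equation (2) preserves positivity, and $\rho_t=\sigma_t/p_t$, $\hat\rho_t=\hat\sigma_t/\hat p_t$. The law $\mathbb P^{\rho_0}$ of the record has density $p_t$ on $[0,t]$ with respect to the Wiener measure $\mathbb Q$.

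For fixed $\hat\rho_0$, the control is a function of the record alone, so $\mathbb P^{\rho_0}$ is affine in $\rho_0$. Since $\rho_0\le\mathbb 1$, it follows that

$$\mathbb P^{\rho_0}\le N\int\mathbb P^{\psi\psi^*}\,d\psi,\tag{3}$$

where $d\psi$ is the uniform probability on pure states.

## 3. Convergence rates of quantum spin-½ systems

Let $J=\frac12$, and let $(x,y,z)$ be the Bloch coordinates. For $0<\varepsilon\le1$, denote by $\mathcal U(\varepsilon,L)$ the set of $u\in\mathcal C^1(\mathcal S_2,\mathbb R)$ which are bounded by $L$, are $L$-Lipschitz in these coordinates, and satisfy $|u(\Pi_0)|,|u(\Pi_1)|\ge\varepsilon$. Constants in this section depend only on $L,M,\omega$.

With $w=p\,(x,y,z)$, Equation (2) becomes

$$\begin{aligned}dp&=\sqrt{\eta M}\,w_3\,dY,& dw_1&=(-\omega w_2-\tfrac M2w_1+uw_3)\,dt,\\ dw_3&=-uw_1\,dt+\sqrt{\eta M}\,p\,dY,\qquad& dw_2&=(\omega w_1-\tfrac M2w_2)\,dt.\end{aligned}\tag{4}$$

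The first lemma removes the actual state from the problem. It is a two-state version of the deterministic decay of $\det\sigma_t$ which underlies rapid purification (Jacobs, 2003).

**Lemma 3.1.** *For any $\mathcal C^1$ feedback and any initial pair,*

$$1-F_t\le(1-F_0)\,\frac{e^{-\eta Mt}}{p_t\hat p_t}.\tag{5}$$

*Consequently,*

$$\mathbb E(1-F_t)\le(1-F_0)\,\tilde{\mathbb E}\exp\Big(-\eta M\int_0^t(1-\hat z_s^2)\,ds\Big),\tag{6}$$

*where $\tilde{\mathbb P}$ is the law under which $Y$ has drift $-\sqrt{\eta M}\,\hat z_t$. Both are equalities if $\eta=1$.*

*Proof.* Set $\langle\sigma,\hat\sigma\rangle=p\hat p-w\cdot\hat w$ and $w_\perp=(w_1,w_2)$. By (4) and the Itô formula,

$$\tfrac d{dt}\langle\sigma,\hat\sigma\rangle=-\eta M\langle\sigma,\hat\sigma\rangle+(1-\eta)M\,w_\perp\cdot\hat w_\perp.\tag{7}$$

The same identity applies to $q^2:=\langle\sigma,\sigma\rangle$ and $\hat q^2:=\langle\hat\sigma,\hat\sigma\rangle$. If both initial states are positive definite, then $q$ and $\hat q$ stay positive and

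$$\tfrac d{dt}(q\hat q)=-\eta Mq\hat q+(1-\eta)M\Big(\frac{\hat q}{2q}|w_\perp|^2+\frac{q}{2\hat q}|\hat w_\perp|^2\Big).$$

The last bracket is at least $w_\perp\cdot\hat w_\perp$. Since $2p\hat p(1-F)=\langle\sigma,\hat\sigma\rangle-q\hat q$, we obtain (5), with equality for $\eta=1$. Singular initial states follow by approximation in (2), with the control process kept fixed.

Multiplying (5) by the density $p_t$ gives $\mathbb E(1-F_t)\le(1-F_0)e^{-\eta Mt}\,\mathbb E_{\mathbb Q}(1/\hat p_t)$. Finally, $1/\hat p_t$ is the product of the Girsanov density of $\tilde{\mathbb P}$ and $\exp(\eta M\int_0^t\hat z_s^2ds)$. ∎

Next, we quantify how the feedback moves the estimate away from the poles.

**Lemma 3.2.** *Let $u\in\mathcal U(\varepsilon,L)$ and $H=\sup_{t\le1}\max(\hat p_t,1/\hat p_t)$. Then $I:=\int_0^1(1-\hat z_t^2)\,dt\ge c\,\varepsilon^2H^{-6}$.*

*Proof.* Let $r=\sqrt{1-\hat z^2}$, so that $|\hat w_1|,|\hat w_2|\le\hat p\,r$.

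Suppose first that $r\le\frac12$ on $[0,1]$. Then $\hat w_3$ has constant sign and $|\hat w_3|\ge1/(2H)$. Moreover $|u_t-u(\Pi)|\le2Lr$, where $\Pi$ is the nearest pole. Multiply the equation for $\hat w_1$ by $t(1-t)$ and integrate by parts. This gives

$$\frac{\varepsilon}{12H}\le\Big|u(\Pi)\int_0^1t(1-t)\hat w_3\,dt\Big|\le CH\int_0^1r\,dt,$$

and therefore $I\ge c\varepsilon^2H^{-4}$.

Suppose now that $r>\frac12$ at some time in $[0,1]$. The process $S=\hat p^2r^2=\hat p^2-\hat w_3^2$ satisfies $\dot S=-\eta MS+2u\hat w_1\hat w_3$, so $\sqrt S$ is $CH$-Lipschitz. Hence $\sqrt S\ge1/(4H)$ on a subinterval of length $cH^{-2}$. There $r\ge1/(4H^2)$, and so $I\ge cH^{-6}$. ∎

**Proposition 3.3.** *For $u\in\mathcal U(\varepsilon,L)$ and all initial pairs,*

$$\mathbb E(1-F_t)\le Ce^{-c\eta\varepsilon^2t}.$$

*If $\eta<1$, then also*

$$\mathbb E(1-F_t)\le\frac{C}{\varepsilon\sqrt{1-\eta}}\,e^{-\eta Mt/2}.$$

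*Proof.* Under $\mathbb P$ and $\tilde{\mathbb P}$, the process $\log\hat p_t$ has bounded drift and diffusion coefficients. Thus every moment of $H$ is bounded, uniformly in $u$, $\eta$ and the initial pair.

In particular $\tilde{\mathbb P}(H\le C)\ge\frac12$, and Lemma 3.2 gives $\tilde{\mathbb E}e^{-\eta MI}\le1-c\eta\varepsilon^2$ for every $\hat\rho_0$. The first bound follows from (6) and the Markov property of $\hat\rho$ under $\tilde{\mathbb P}$.

For the second bound, (7) gives $\frac d{dt}\hat q^2=-M\hat q^2+(1-\eta)MS$. The smallest eigenvalue $\lambda$ of $\hat\rho_1$ therefore satisfies

$$\lambda\ge\det\hat\rho_1=\frac{\hat q_1^2}{4\hat p_1^2}\ge c(1-\eta)\varepsilon^2H^{-10}.$$

Restart (2) at time one from $\rho_1$ and $\hat\rho_1\ge\lambda\rho_1$. The new traces satisfy $\hat p_t\ge\lambda p_t$, so (5) yields

$$1-F_{1+t}\le\sqrt{1-F_{1+t}}\le\lambda^{-1/2}e^{-\eta Mt/2}/p_t.$$

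Since $p_t$ is the conditional density of the record, the conditional mean of $1/p_t$ is one. Taking expectations concludes the proof. ∎

## 4. Slow convergence and false locking of the coupled spin-$J$ systems

In this section $\eta=1$, except in Theorem 4.3. Pure states then remain pure. They are represented by unnormalized vectors $\psi,\hat\psi$ solving the Stratonovich equation

$$d\psi=(-i\omega J_z+u\Gamma-MJ_z^2)\psi\,dt+\sqrt M\,J_z\psi\circ dY.$$

We study the pair near $(\Pi_n,\Pi_m)$ with $n\ne m$. Reversing the order of the basis only changes the signs of $\omega$, $u$ and $Y$, so in the proofs we assume $n>m$. Set $d=n-m$ and $D=2J-m$.

Let $a=\hat\psi/\hat\psi_m$ and $b=\psi/\psi_n$, so that $a_m=b_n=1$. We write $X$ for the remaining coordinates, $|a|$ and $|b|$ for their norms, and $|X|=|a|+|b|$. Inserting the expression of $dY$ gives

$$\begin{aligned}da_k&=\big[(\lambda_k+r_k)a_k+u(\Gamma a)_k\big]dt+\sqrt M(m-k)\,a_k\circ dW,\\ db_k&=\big[(\nu_k+r_k')b_k+u(\Gamma b)_k\big]dt+\sqrt M(n-k)\,b_k\circ dW,\end{aligned}\tag{8}$$

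where

$$\lambda_k=i\omega(k-m)+M\big(d^2-(k-n)^2\big),\qquad \nu_k=i\omega(k-n)-M(k-n)^2.$$

The remainders are $r_k=2M(m-k)h-u(\Gamma a)_m$ and $r'_k=2M(n-k)h-u(\Gamma b)_n$, with $h=\mathrm{Tr}(J_z\rho)-(J-n)=O(|b|^2)$. For bounded $u$ they are $O(|X|)$.

We denote by $\xi=(a_{m+1},\dots,a_{2J})\in\mathbb C^D$ the amplitudes of the estimate on the side of the actual state. Let $\tau_\delta$ be the first time at which $|X_t|\ge\delta$.

### 4.1 A confinement estimate

The following lemma shows that it suffices to control $\xi$.

**Lemma 4.1.** *Let $\varepsilon\in[0,1]$. Suppose that there are a smooth function $R(\xi)$ and constants $\delta_0,c_0,C_0>0$ such that, up to time $\tau_{\delta_0}$,*

$$|u_t|\le\varepsilon+C_0|\xi_t|,\qquad C_0^{-1}|\xi_t|^4\le R(\xi_t)\le C_0|\xi_t|^4,\qquad \mathscr LR\le-c_0R+C_0\varepsilon^4.\tag{9}$$

*Then there are $\delta\in(0,\frac1{10}]$, $c$ and $C$, depending only on $\delta_0,c_0,C_0,J,M$, such that the following hold for $\tau=\tau_\delta$ and $|X_0|<\delta$:*

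1. $\mathbb E\big(|X_t|\,\mathbb 1_{t<\tau}\big)\le C(|X_0|e^{-ct}+\varepsilon)$;
2. $\mathbb P(\tau\le t)\le C(|X_0|^2+\varepsilon^2t)$;
3. *if $\varepsilon=0$, then $X_t\to0$ exponentially, almost surely on $\{\tau=\infty\}$.*

*Proof.* Write $\|Z_t\|_p=\mathbb E(|Z_t|^p\mathbb 1_{t<\tau})^{1/p}$ and $g_t=|X_0|e^{-ct}+\varepsilon$. If $V\ge0$ and $\mathscr LV\le-cV+f_t$ before $\tau$, the Itô formula for $e^{ct}V$ gives

$$\|V_t\|_1\le e^{-ct}V_0+\int_0^te^{-c(t-s)}\|f_s\|_1\,ds.\tag{10}$$

With $V=R$, we get $\|\xi_t\|_4+\|u_t\|_4\le Cg_t$.

Suppose that $dZ=(\lambda Z+f)dt+\beta Z\circ dW$ with $\beta$ real. Then $e^{-\beta W}Z$ is differentiable in time, so for $p>1$,

$$\mathscr L|Z|^p\le\big(p\,\mathrm{Re}\lambda+\tfrac12p^2\beta^2\big)|Z|^p+p|Z|^{p-1}|f|.$$

For $Z=a_{m-j}$ with $j\ge1$ and $p=2$, the bracket equals $-4Mdj+O(\delta)$. For $Z=b_k$ and $p=\frac43$, it equals $-\frac49M(k-n)^2+O(\delta)$. In both cases $|f|\le C|u|$. For small $\delta$, Young's inequality gives

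$$\mathscr L|a_k|^2\le-c|a_k|^2+C|u|^2\quad(k<m),\qquad \mathscr L|b_k|^{4/3}\le-c|b_k|^{4/3}+C|u|^{4/3}\quad(k\neq n).\tag{11}$$

By (10), after decreasing $c$, we have $\|a_t\|_2+\|b_t\|_{4/3}\le Cg_t$. This proves the first claim.

For the second claim, take $V=R+\sum_{k<m}|a_k|^2+1-\rho_{nn}$. Only the control contributes to the drift of the population $\rho_{nn}$, and this drift is bounded by $C|u||b|$. By Hölder's inequality,

$$\mathbb EV_{t\wedge\tau}\le C|X_0|^2+C\int_0^t\big(\varepsilon^4+\|u_s\|_2^2+\|u_s\|_4\|b_s\|_{4/3}\big)ds\le C(|X_0|^2+\varepsilon^2t).$$

Since $V_\tau\ge c$ on $\{\tau<\infty\}$, the second claim follows.

Finally let $\varepsilon=0$, and take $V=R+\sum_{k<m}|a_k|^2+\sum_{k\ne n}|b_k|^{4/3}$. By (9) and (11), $\mathscr LV\le-cV+f_t$ with $f_t\geq0$ and $\|f_t\|_1\le Ce^{-ct}$. The process $e^{ct/2}V_t-\int_0^te^{cs/2}f_sds$, stopped at $\tau$, is a super-martingale bounded below by an integrable variable. It converges almost surely, so $e^{ct/2}V_t$ is bounded on $\{\tau=\infty\}$. ∎

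### 4.2 An affine feedback and the worst-case time

Let $k_1=-10M$. Let $k_2=\omega-25M^2/\omega$ if $\omega\ne0$, and $k_2=0$ otherwise. Define

$$u^\varepsilon(\hat\rho)=\varepsilon+\frac1{c_{2J}}\big(k_1\,\mathrm{Re}\,\hat\rho_{2J,2J-1}+k_2\,\mathrm{Im}\,\hat\rho_{2J,2J-1}\big).\tag{12}$$

This feedback equals $\varepsilon$ at every eigenstate. For spin ½ it reads $u^\varepsilon=\varepsilon+k_1\hat x+k_2\hat y$.

**Theorem 4.2.** *Let $\eta=1$, and let $J$ and $\omega$ be arbitrary. There are $\varepsilon_0,C>0$, depending only on $J,M,\omega$, such that for $0<\varepsilon\le\varepsilon_0$, the feedback (12) and the initial pair $(\rho_0,\hat\rho_0)=(\Pi_{2J},\Pi_{2J-1})$ give*

$$\mathbb E(1-F_t)\ge\tfrac34\,e^{-C\varepsilon^2t}\qquad\text{for all }t\ge0.$$

*Proof.* Take $(n,m)=(2J,2J-1)$, so that $\xi=a_{2J}\in\mathbb C\simeq\mathbb R^2$. Since $\hat\rho_{2J,2J-1}=\xi/(1+|a|^2)$, Equation (8) gives

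$$d\xi=\big[A\xi+c_{2J}\varepsilon+O(|X||\xi|)\big]dt-\sqrt M\,\xi\circ dW,\qquad A=\begin{pmatrix}M+k_1&k_2-\omega\\ \omega&M\end{pmatrix}.$$

If $\omega\ne0$, then $A$ has the double eigenvalue $-4M$. If $\omega=0$, we restrict to real $X$, which form an invariant set, and there $A\xi=-9M\xi$. In either case there is a positive definite quadratic form $Q$ with $\nabla Q(\xi)\cdot A\xi\le-6MQ(\xi)$.

Take $R=Q^2$. It is homogeneous of degree four, so the noise contributes $8MR$ to its drift. Thus

$$\mathscr LR\le(-12M+8M+C|X|)R+C\varepsilon R^{3/4}\le-2MR+C\varepsilon^4$$

for small $|X|$. Hence (9) holds, with constants independent of $\varepsilon\in[0,1]$ and of the initial point.

Let $T=\kappa\varepsilon^{-2}$. If $|X_0|\le K\varepsilon<\delta$, Lemma 4.1 and Markov's inequality give

$$\mathbb P\big(\tau>T,\ |X_T|\le K\varepsilon\big)\ge1-C(K^2\varepsilon^2+\kappa)-C(e^{-cT}+K^{-1}).$$

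Fix $K$ large and $\kappa$ small. The right-hand side is then at least $\frac9{10}$ for all small $\varepsilon$. Starting from $X_0=0$ and applying the Markov property at the multiples of $T$, we get $\mathbb P(\tau>t)\ge(\frac9{10})^{1+t/T}$.

Before time $\tau$, we have $F_t\le(|a|+|b|+|a||b|)^2\le4\delta^2\le\frac1{10}$. The result follows, since $(\frac9{10})^2>\frac34$. ∎

For spin ½, the worst-case rate in mean is therefore of order $\varepsilon^2$ at $\eta=1$, although it is at least $\eta M/2$ for every $\eta<1$. To describe the passage between these regimes, define

$$T(\varepsilon,\eta)=\sup_{u\in\mathcal U(\varepsilon,L)}\ \sup_{\rho_0,\hat\rho_0\in\mathcal S_2}\ \inf\{t\geq0:\ \mathbb EF_t\ge\tfrac12\}.$$

**Theorem 4.3.** *Let $J=\frac12$ and $L\ge1+|k_1|+|k_2|$. There are $\varepsilon_0,c,C>0$, depending only on $L,M,\omega$, such that for all $\varepsilon\in(0,\varepsilon_0]$ and $\eta\in[\frac12,1]$,*

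$$c\le\frac{T(\varepsilon,\eta)}{\min\big\{\varepsilon^{-2},\ \log\frac1{\varepsilon^2(1-\eta)}\big\}}\le C.$$

*At $\eta=1$ the logarithm is understood to be infinite.*

*Proof.* The upper bound follows from Proposition 3.3.

For the lower bound, use $u^\varepsilon\in\mathcal U(\varepsilon,L)$ and the initial pair $(\Pi_1,\Pi_0)$. Let $\phi_t(\varepsilon,\eta)$ be the resulting mean fidelity. The coefficients of the coupled system driven by $W$ are Lipschitz in the states and in $(\varepsilon,\eta)\in[0,1]\times[\frac12,1]$. The fidelity is $\frac12$-Hölder in the states. Gronwall's lemma therefore gives

$$|\phi_t(\varepsilon,\eta)-\phi_t(\varepsilon',\eta')|\le Ce^{Ct}\big(|\varepsilon-\varepsilon'|+|\eta-\eta'|\big)^{1/2}.$$

For $\varepsilon'=0$ the initial pair is an equilibrium, so $\phi_t(0,\eta)=0$. Hence $T(\varepsilon,\eta)\ge c\log\frac1\varepsilon$ for small $\varepsilon$.

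By Theorem 4.2, $\phi_t(\varepsilon,1)\le\frac13$ for $t\le c\varepsilon^{-2}$. Comparing with $\eta'=1$, we get $T(\varepsilon,\eta)\ge\min\{c\varepsilon^{-2},\,c\log\frac1{1-\eta}-C\}$. Averaging the two lower bounds proves the claim for small $\varepsilon$. ∎

**Remark 4.4.** For spin ½ and $\eta=1$, the choice of the actual initial state is inessential. By the equality in (6), the feedback (12) with $\hat\rho_0=\Pi_0$ gives $\mathbb E(1-F_t)\ge\frac34(1-F_0)e^{-C\varepsilon^2t}$ for every $\rho_0\in\mathcal S_2$.

### 4.3 False locking under smooth feedback

For $n\ne m$, let $\mathcal E_{n,m}$ be the event that $\rho_t\to\Pi_n$ and $\hat\rho_t\to\Pi_m$, the latter exponentially fast. On this event $F_t\to0$. We say that $u$ *locks on* $(n,m)$ if the pure states $\hat\rho_0$ for which $\mathbb P(\mathcal E_{n,m})>0$ for some $\rho_0\in\mathcal S_N$ form a set of positive measure.

**Lemma 4.5.** *Let $u\in\mathcal C^1$. If $\mathbb P(\mathcal E_{n,m})>0$, then $u(\Pi_m)=0$. Up to a null set, $\mathcal E_{n,m}$ is the event that $\hat\rho_t\to\Pi_m$ exponentially and $Y_t/t\to2\sqrt M(J-n)$. If $\rho_0$ is pure, then $\rho_t$ also converges exponentially on $\mathcal E_{n,m}$.*

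*Proof.* We work on the event that $\hat\rho_t\to\Pi_m$ exponentially. For a level $k$ adjacent to $m$,

$$d\hat\rho_{km}=\big(u_t\Gamma_{km}+O(\|\hat\rho-\Pi_m\|)\big)dt+O(\|\hat\rho-\Pi_m\|)\,dW,\qquad\Gamma_{km}\ne0.$$

Hence $\int_0^tu_sds$ converges. It follows that $u(\Pi_m)=0$, and then that $u_t\to0$ exponentially.

Each population $\rho_{kk}$ is bounded and has drift $O(|u_t|)$. Its martingale part is thus bounded, so it converges and has finite quadratic variation. Its diffusion coefficient is $2\sqrt M\,(J-k-\mathrm{Tr}(J_z\rho))\rho_{kk}$, which must vanish in the limit. Therefore $\rho_t$ converges to an eigenstate, and this eigenstate is identified by $\lim Y_t/t$.

Finally, by (8), $e^{-\sqrt M(n-k)W}b_k$ solves a scalar linear differential equation. For large $t$, its coefficient has real part at most $-M/2$ and its forcing decays exponentially. Since $W_t=o(t)$, the last claim follows. ∎

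Let $u\in\mathcal C^2$ with $u(\Pi_m)=0$. In real coordinates, (8) takes the form

$$dX=(\mathbf AX+g(X))\,dt+\mathbf BX\circ dW,\qquad g\in\mathcal C^2,\quad g(0)=0,\quad g'(0)=0.$$

Let $\Phi_t$ be the fundamental solution of the linearized equation, obtained by dropping $g$. We use Oseledets' theorem in the following form (Kaimanovich, 1989). Almost surely, there is a symmetric matrix $\Theta$ such that $H_t=\Phi_te^{-t\Theta}$ satisfies $\log\|H_t^{\pm1}\|=o(t)$. The eigenvalues of $\Theta$ are nonrandom, and are the Lyapunov exponents.

The next proof adapts the Lyapunov–Perron argument of stable manifold theory (see Ruelle, 1979). We give it in full because zero exponents occur.

**Lemma 4.6.** *A feedback $u\in\mathcal C^2(\mathcal S_N,\mathbb R)$ locks on $(n,m)$ if and only if $u(\Pi_m)=0$ and all Lyapunov exponents of the linearized equation are negative.*

*Proof.* By Lemma 4.5, we may assume $u(\Pi_m)=0$. On the compact manifold of pure pairs, the substitution $(\psi,\hat\psi)\mapsto(e^{-\sqrt MW_tJ_z}\psi,\,e^{-\sqrt MW_tJ_z}\hat\psi)$ removes the stochastic differential, as in Sussmann (1978). Each continuous path $W$ thus defines a flow of $\mathcal C^1$ diffeomorphisms. Fix a path for which $\Theta$ exists. The vector $y=H_t^{-1}X$, which we measure in the Euclidean norm, solves

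$$\dot y=\Theta y+H_t^{-1}g(H_ty).$$

Suppose that $\Theta\le-2\kappa<0$, and write $\|H_t^{\pm1}\|\le C_We^{\kappa t/4}$. Let $|y(0)|$ be small, depending on $C_W$. As long as $|y|\le2|y(0)|e^{-\kappa t}$, the nonlinear term is at most $CC_W^3|y(0)||y|\le\kappa|y|$, which gives $|y|\le|y(0)|e^{-\kappa t}$. By continuity, this bound holds for all $t$. So a ball of random positive radius is attracted exponentially to zero. A small deterministic ball is then attracted with probability at least $\frac12$, and $u$ locks.

Suppose now that some exponent is nonnegative. The spectral projector $P$ of $\Theta$ on its negative eigenvalues is then not the identity. For positive integers $K,T$, consider the solutions satisfying $|X_t|\le e^{-t/K}$ for all $t\ge T$.

For two such solutions, $\Delta=H_t^{-1}(X-X')$ tends to zero and solves $\dot\Delta=(\Theta+\Xi_t)\Delta$, where $\|\Xi_t\|\le C\|H_t\|\|H_t^{-1}\|e^{-t/K}$. For large $T$, depending only on $W$ and $K$, we have $\int_T^\infty\|\Xi_t\|dt\le\frac14$. Integrate $P\Delta$ forward from $T$, and $(1-P)\Delta$ backward from infinity. For $t\geq T$ this gives

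$$|P\Delta_t|\le|P\Delta_T|+\tfrac14\sup_{s\ge T}|\Delta_s|,\qquad|(1-P)\Delta_t|\le\tfrac14\sup_{s\ge T}|\Delta_s|.$$

Hence $|\Delta_T|\le2|P\Delta_T|$. The points $H_T^{-1}X_T$ thus lie on a Lipschitz graph over a proper subspace, which is a null set. The corresponding initial pairs form a null set too, since the flow is a diffeomorphism.

Taking the union over $K$ and large $T$, the pure pairs attracted exponentially to $(\Pi_n,\Pi_m)$ form a null set for almost every $W$. By Fubini's theorem and Lemma 4.5, $\mathbb P(\mathcal E_{n,m})=0$ for almost every pure pair. By Lemma 4.5 again, $\mathcal E_{n,m}$ is an event of the record, so (3) applies. For almost every pure $\hat\rho_0$, we conclude that $\mathbb P(\mathcal E_{n,m})=0$ for all $\rho_0\in\mathcal S_N$. ∎

**Theorem 4.7.** *Let $\eta=1$ and $n\ne m$. A $\mathcal C^2$ feedback locking on $(n,m)$ exists if and only if*

$$\omega\ne0\quad\text{and}\quad(n,m)\in\{(0,1),\ (2J,2J-1)\}.$$

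*In that case it can be chosen affine.*

*Proof.* Let $n>m$ and $u(\Pi_m)=0$. If $D\ge2$, the term $u(\Gamma a)_{m+2}$ in (8) is of second order. The linearized equation for $a_{m+2}$ is then autonomous, with exponent $\mathrm{Re}\,\lambda_{m+2}=4M(d-1)\ge0$. By Lemma 4.6, $u$ does not lock.

If $D=1$, then $(n,m)=(2J,2J-1)$. When $\omega=0$, the linearized equation for $\mathrm{Im}\,\xi$ is autonomous, because $u$ is real. Its exponent is $M>0$, so $u$ does not lock.

When $\omega\ne0$, the feedback $u^0$ of (12) satisfies (9) with $\varepsilon=0$, by the proof of Theorem 4.2. Lemma 4.1 gives $\mathbb P(\mathcal E_{n,m})\ge1-C|X_0|^2$ for all pure pairs near $(\Pi_n,\Pi_m)$. ∎

For $J\ge1$, view the spin as $2J$ symmetric qubits. The only false limits allowed by Theorem 4.7 are then the W state and its mirror image. For spin ½ the criterion is explicit.

**Corollary 4.8.** *Let $J=\frac12$, $\eta=1$ and $u\in\mathcal C^2$. Let $u_x,u_y$ be the derivatives of $u$ at $\Pi_0$ in Bloch coordinates. Then $u$ locks on $(1,0)$ if and only if*

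$$u(\Pi_0)=0,\qquad u_x<-2M,\qquad M(M+u_x)+\omega(\omega-u_y)>0.$$

*Proof.* The linearized solution is $\xi_t=e^{-\sqrt MW_t}e^{tA}\xi_0$, where $A$ is the matrix in the proof of Theorem 4.2 with $(k_1,k_2)$ replaced by $(u_x,u_y)$. The coordinate $b$ has exponent $-M$ and is forced linearly by $\xi$. All exponents are thus negative exactly when $\mathrm{Tr}A<0$ and $\det A>0$. ∎

**Remark 4.9.** Liang et al. (2018, Theorem 4.3) show that $u=\alpha(1-\mathrm{Tr}(\rho\Pi_0))^{\beta/2}-\gamma x$ stabilizes $\Pi_0$ globally and exponentially when the initial state is known. This holds for all $\gamma\ge0$, $\beta\geq1$ and small $\alpha>0$. For $\eta=1$ and $\beta\ge4$, Corollary 4.8 shows that this law locks exactly when

$$2M<\gamma<M+\omega^2/M.$$

The estimate then reports the target while the system converges to the opposite pole. This law satisfies $|u|\le C(1-\mathrm{Tr}(\hat\rho\Pi_0))^{1/2}$. The exponent $\frac12$ therefore cannot be admitted in Lemma 3 and Theorem 3 of Liang et al. (2020).

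### 4.4 False locking under Hölder feedback

We finally show that the restriction on $(n,m)$ comes from smoothness. We use a feedback that is homogeneous for a weighted dilation, an idea from deterministic stabilization (Kawski, 1989). It applies here because the measurement noise acts on $\xi$ as that same dilation.

**Theorem 4.10.** *Let $\eta=1$, $\omega\ne0$ and $n\ne m$. There is a feedback $u$ on $\mathcal S_N$, Hölder with exponent $1/(2J)$, with the following property. For every $\kappa>0$, there is a nonempty open set of pure initial pairs from which, with probability at least $1-\kappa$, the estimate stays forever in the region where $u$ is smooth and $(\rho_t,\hat\rho_t)\to(\Pi_n,\Pi_m)$ exponentially.*

*Proof.* **Step 1: scale and shape.** For $1\le j\le D$, write $\xi_j=a_{m+j}$ and set

$$\Lambda_j=\lambda_{m+j}+4Mj=Mj(\theta-j),\qquad\theta=2d+4+i\omega/M.$$

For $\zeta\in\mathbb C^D$ and $v\in\mathbb R$, let $f_j(\zeta,v)=\Lambda_j\zeta_j+c_{m+j}v\zeta_{j-1}$, with $\zeta_0=1$. Define $\gamma_0=1$ and $\gamma_j=-c_{m+j}\gamma_{j-1}/\Lambda_j$, so that $f(\gamma,1)=0$. Let $E=\mathrm{diag}(1,\dots,D)$ and $\ell(\zeta)=\mathrm{Re}(\zeta_1/\gamma_1)$.

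Where $s:=\ell(\xi)$ is positive, write $\xi_j=s^j\zeta_j$. The shape $\zeta$ lies in the real hyperplane $\{\ell=1\}$. For a control $u=sv$, Equation (8) becomes

$$ds=s\big[\ell(f+e)-4M\big]dt-\sqrt M\,s\circ dW,\qquad\dot\zeta=f+e-\ell(f+e)\,E\zeta,\tag{13}$$

where $e_j=r_{m+j}\zeta_j-c_{m+j+1}s^2v\zeta_{j+1}$ and $c_{2J+1}=0$. For bounded $(\zeta,v)$ we have $e=O(|X|)$. The shape equation contains no stochastic differential.

**Step 2: controllability.** Let $A=\partial_\zeta f$ and $B=\partial_vf$ at $(\gamma,1)$. The matrix $A$ is lower bidiagonal with diagonal entries $\Lambda_j$, and $B_j=-\Lambda_j\gamma_j\ne0$. A direct computation gives $AE\gamma=-B$.

Let $y$ be a left eigenvector of $A$ for $\Lambda_k$. Then $y_j=0$ for $j>k$, $y_k\ne0$, and for $j<k$,

$$\frac{y_jB_j}{y_{j+1}B_{j+1}}=\frac{\Lambda_j}{\Lambda_j-\Lambda_k}=-\frac{j(\theta-j)}{(k-j)(\theta-j-k)}.$$

With $(\cdot)_p$ the rising factorial, the Chu–Vandermonde identity yields

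$$\frac{yB}{y_kB_k}=\sum_{p=0}^{k-1}(-1)^p\binom{k-1}p\frac{(\theta-k+1)_p}{(\theta-2k+1)_p}=\frac{(-1)^{k-1}k!}{(\theta-2k+1)_{k-1}}\ne0.$$

Since $\mathrm{Im}\,\Lambda_j=j\omega$, the $2D$ numbers $\Lambda_j,\bar\Lambda_j$ are distinct. By the Hautus test, $(A,B)$ is controllable on $\mathbb R^{2D}$ with one real input.

For $e=0$, the linearization of the shape equation at $(\gamma,1)$ is the pair $(\pi A,\pi B)$ on $\ker\ell$, where $\pi$ is the projection onto $\ker\ell$ along $E\gamma$. This pair is also controllable. Otherwise, there would be a nonzero real-linear map $\varphi:\mathbb C^D\to\mathbb C$ and a number $\mu\in\mathbb C$ with

$$\varphi(E\gamma)=\varphi(B)=0,\qquad\varphi A=\mu\varphi\ \text{ on }\ker\ell.$$

Since $AE\gamma=-B$, the last identity would hold at $E\gamma$ too, hence everywhere. This contradicts the controllability of $(A,B)$.

**Step 3: the feedback.** Choose a real-linear form $K$ such that $\pi(A+BK)$ is Hurwitz on $\ker\ell$. Let $v$ be a smooth, compactly supported function on $\{\ell=1\}$ which equals $1+K(\zeta-\gamma)$ near $\gamma$. Set $U(\xi)=sv(\zeta)$ for $s>0$, and $U(\xi)=0$ otherwise.

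Because $v$ has compact support, $U$ is smooth outside $\xi=0$. It is homogeneous of degree one under the dilations $\xi_j\mapsto r^j\xi_j$. Hence $|U(\xi)-U(\xi')|\le C\max_j|\xi_j-\xi_j'|^{1/j}$.

On $\mathcal S_N$, put $\xi_j=\hat\rho_{m+j,m}/\hat\rho_{mm}$ and $u=\chi(\hat\rho_{mm})U(\xi)$. Here $\chi$ is smooth, vanishes near zero, and equals one on $[\frac12,1]$. This feedback is Hölder with exponent $1/D\ge1/(2J)$.

**Step 4: confinement.** A quadratic Lyapunov function provides a small ellipsoid $\mathcal O\subset\{\ell=1\}$ around $\gamma$ with two properties. On $\mathcal O$ we have $|\ell(f)|\le M/2$, and on its boundary the shape field with $e=0$ points strictly inward.

For small $\delta_0$, the field still points inward when $|X|\le\delta_0$, and $|\ell(e)|\le M/2$ there. If initially $s>0$ and $\zeta\in\mathcal O$, then by (13) both conditions persist up to $\tau_{\delta_0}$. During this time $s$ is comparable to $|\xi|$, we have $|u|\le Cs$, and

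$$\mathscr Ls^4\le(-12M+8M)s^4.$$

Thus (9) holds with $R=s^4$ and $\varepsilon=0$. Lemma 4.1 gives the result on the open set where $s>0$, $\zeta\in\mathrm{int}\,\mathcal O$ and $|X_0|$ is small enough. ∎

## 5. Conclusion

We have found the order of the worst-case time in the convergence theorem of Liang, Amini and Mason for spin-½ systems, over feedback laws with a fixed large bound on their size and Lipschitz constant. It is logarithmic in $1/\varepsilon$ for each fixed $\eta\in[\frac12,1)$, and of order $\varepsilon^{-2}$ for perfect detection. For $\eta=1$, we have also classified the pairs of eigenstates on which a $\mathcal C^2$ feedback can lock.

Two questions are left open. For $J\ge1$, we have proved the lower bound $\varepsilon^{-2}$ but no matching upper bound. Also, Theorem 4.7 does not address null sets of initial estimates, mixed singular estimates, or convergence slower than exponential.
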